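# The Price of Synchronization in Estimating the Slowly Time-varying Topology of Partially Actuated Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately a slowly time-varying topology can be estimated, with and without synchronization, when only some agents are actuated. The unactuated agents are identical and linear, all states are measured without noise, and controllers are centralized, deterministic and free of input bounds. The weights are $L$-Lipschitz in time and stay in a known compact set of controllable networks. Let $d$ and $D$ be the least $k$ for which the matrix $[B,AB,\dots,A^kB]$ of the disagreement dynamics has corank at most one and zero, respectively, on this set. We assume that both are attained at an interior point. For small $L$, if $d\le2$, exponential synchronization and vanishing estimation error can be achieved together. If $d\ge3$, the optimal asymptotic error has order $L^{(d-1)/(d-2)}$ for estimation alone. It has order $L^{(D-1)/(D-2)}$ if the agents must synchronize, or merely stay at bounded distances. Synchronization thus worsens the exponent exactly when $D>d\ge3$.

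## I. Introduction

The collective behaviour of a dynamical network depends on its interaction topology, which is often unknown and drifts during operation. One would like to follow this drift while the agents synchronize. The two goals appear to compete, because diffusive couplings vanish when the agents agree [1].

Static topologies can be identified by adaptive observers [2], and slowly varying couplings have been tracked through chaos synchronization [3]. Recent results cover excitation through a few selected leaders [4], switching topologies with recurring modes [5], and joint state and topology estimation with drift-dependent error bounds under excitation assumptions [6]. Outside the network setting, intrinsic limits are known for the identification of slowly varying systems [7] and for adaptive algorithms with insufficient excitation [8]. The controllability index is also known to govern the difficulty of learning time-invariant stochastic systems [9].

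Restrepo, Wang and Dimarogonas combined identification with synchronization for static networks [10]. The closest work to ours is their extension to bounded weights with bounded derivatives [11]. It actuates every agent and gives ultimate bounds on both errors. Its simulations suggest that reducing one error increases the other. This leaves open whether the trade-off belongs to that design or to the problem, and what the best possible accuracy is.

This paper answers both questions, up to constants and over all deterministic causal controllers. We treat noise-free, slowly drifting, controllable networks whose unactuated agents are identical and linear. In the fully actuated setting of [11] there is no trade-off: both errors can be driven to zero, for any known drift bound. With fewer actuators, a positive optimal error appears at a sharp threshold. Beyond it, synchronization can strictly worsen the exponent of this error. We prove the latter by showing that any controller which estimates too accurately is destabilized by some admissible topology. To our knowledge, no such separation was known.

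Section II formulates the problem. Section III treats estimation alone. Section IV adds synchronization and contains the main result, Theorem 1. Section V gives an example, and Section VI concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and induced norms, $X^+$ for the pseudoinverse, $\sigma_n(X)$ for the $n$-th largest singular value, and $e_l$ for the coordinate vectors. There are $N\ge3$ agents, $n:=N-1$ and $\bar M:=N(N-1)$. The columns of $U\in\mathbb R^{N\times n}$ are an orthonormal basis of $\mathbf 1^\perp$. Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on the data $N,\mathcal P,a,\mathcal W$ below, and never on $L$.

### B. Model and problem formulation

Consider the network

$$\dot x_i=f_i(x_i)-\sum_{j\ne i}w_{ij}(t)(x_i-x_j)+u_i,\qquad x_i\in\mathbb R,\tag{1}$$

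where $u_i\equiv0$ outside a set $\mathcal P$ of $m\ge1$ actuated agents. As in [11], the unknown directed topology is encoded by the weight vector $w(t)\in\mathbb R^{\bar M}$ of the complete graph. The state $x$ is measured.

**Assumption 1.** For $i\in\mathcal P$, $f_i$ is known and Lipschitz. For $i\notin\mathcal P$, $f_i(x_i)=ax_i$ with a common known $a\in\mathbb R$.

If all agents are actuated we take $a=0$. For $i\in\mathcal P$, regard $u_i+f_i(x_i)-ax_i$ as the new input, and denote the vector of new inputs by $u\in\mathbb R^m$. Let $\mathcal L(w)$ be the Laplacian and $z:=U^\top x$ the synchronization error. Then

$$\dot x=ax+G(w)z+B_0u,\qquad \dot z=A(w)z+Bu,\tag{2}$$

where $G(w):=-\mathcal L(w)U$, $B_0:=[e_i]_{i\in\mathcal P}$, $A(w):=aI+U^\top G(w)$ and $B:=U^\top B_0$. The map $G:\mathbb R^{\bar M}\to\mathbb R^{N\times n}$ is a linear bijection.

**Assumption 2.** The function $w(\cdot)$ is $L$-Lipschitz and takes values in a compact set $\mathcal W$. Both $L>0$ and $\mathcal W$ are known. We call such functions *admissible*.

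**Assumption 3.** The pair $(A(w),B)$ is controllable for every $w\in\mathcal W$.

Put $K_k(w):=[B,A(w)B,\dots,A(w)^kB]$ and

$$\begin{aligned}d&:=\min\{k\ge0:\operatorname{rank}K_k(w)\ge n-1\ \ \forall w\in\mathcal W\},\\ D&:=\min\{k\ge0:\operatorname{rank}K_k(w)=n\ \ \forall w\in\mathcal W\}.\end{aligned}\tag{3}$$

The rank increases strictly with $k$ until it reaches $n$, so $D\in\{d,d+1\}$. The next assumption is used only for lower bounds.

**Assumption 4.** For some interior point $w^\circ$ of $\mathcal W$, replacing $\mathcal W$ by $\{w^\circ\}$ in (3) gives the same $d$ and $D$.

**Remark 1.** Sparse graphs with nonnegative weights are covered. Adding a number $\kappa$ to every weight replaces $A$ by $A-N\kappa I$, which preserves the ranks in (3). Hence Assumption 4 holds whenever $\mathcal W\supseteq w^*+[0,r]^{\bar M}$ for some $r>0$ and some $w^*$ attaining $d$ and $D$.

For each $x(0)$, a *strategy* assigns to every admissible $w$ a locally integrable input $u$ and an estimate $\hat w$ on $[0,\infty)$, subject to one rule:

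> **(C)** If the pair $(x,u)$ produced by $w$ also satisfies (2) on $[0,t]$ with another admissible $w'$, then $w'$ produces the same $u$ and $\hat w$ on $[0,t]$.

This includes every deterministic causal controller and estimator with unique global closed-loop solutions. In particular, changing $w$ after time $t$ changes nothing up to time $t$.

The *error* of a strategy is

$$\sup_{x(0),\,w(\cdot)}\ \limsup_{t\to\infty}\|\hat w(t)-w(t)\|.$$

We study its infimum over three classes:

- $E_{\rm free}(L)$, over all strategies;
- $E_{\rm bdd}(L)$, over those for which $z$ is bounded along every trajectory;
- $E_{\rm syn}(L)$, over *synchronizing* strategies, for which $z$ and $u$ tend to zero exponentially along every trajectory.

Clearly $E_{\rm free}\le E_{\rm bdd}\le E_{\rm syn}$, and all three are nondecreasing in $L$.

## III. Topology estimation under partial actuation

This section builds the estimator and finds the optimal error when no restriction is placed on $z$.

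### A. Pulse design and weight estimation law

We use the classical fact that derivatives of impulses move the state along the columns of the Kalman matrix [12]. Rapid alternation of probing and control is a known device in adaptive control; see Miller [13].

Fix $\varphi\in C_c^\infty(0,1)$ with integral one. A *pulse* of order $k\le D$, width $h$ and coefficient $b=(b_0,\dots,b_k)\in\mathbb R^{m(k+1)}$ is the input

$$u(t)=\sum_{j=0}^k h^{-j-1}\varphi^{(j)}\Big(\frac{t-t_0}{h}\Big)b_j,\qquad t\in[t_0,t_0+h].$$

Its accuracy is measured by

$$\varepsilon_k(h):=(1+L)h+Lh^{2-k}.$$

**Lemma 1.** Let $\varepsilon_k(h)\le1$. During a pulse, $\|z\|+\|u\|\le C(\|z(t_0)\|+h^{-k-1}\|b\|)$. Moreover,

$$\|z(t_0+h)-z(t_0)-K_k(w(t_0))b\|\le C\big(h\|z(t_0)\|+\varepsilon_k(h)\|b\|\big).\tag{4}$$

*Proof.* We have $\|u\|\le Ch^{-k-1}\|b\|$, so Gronwall's inequality gives $\|z\|\le C(\|z(t_0)\|+h^{-k}\|b\|)$.

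Let $A_0:=A(w(t_0))$, and let $\bar z$ be the solution with $A$ frozen at $A_0$. Integration by parts gives

$$\bar z(t_0+h)=e^{A_0h}z(t_0)+\int_0^1e^{A_0h(1-s)}\varphi(s)\,ds\;K_k(w(t_0))b.$$

This equals $z(t_0)+K_k(w(t_0))b+O(h\|z(t_0)\|+h\|b\|)$. Since $\|A(w(t))-A_0\|\le CLh$, variation of constants gives $\|z-\bar z\|\le CLh^2\sup\|z\|$. As $Lh\le1$, (4) follows. ∎

A *round* has parameters $(k,h,\theta,\rho)$ with $\varepsilon_k(h)\le1$, $h\le\theta\le1$, $\rho>0$ and $\rho\ge\|z(t_0)\|$, where $t_0$ is its starting time. Put $M:=m(k+1)$ and $\tau:=\min\{1,L\}h$. The round consists of $M+1$ pauses of length $\tau$, in which $u=0$, separated by $M$ pulses of order $k$ and width $h$. The $l$-th pulse has coefficient $\theta\rho e_l$.

Let the pauses start at $t_0<\dots<t_M$, and record

$$Z:=[z(t_l)]_{l=0}^M,\qquad Y:=\Big[\frac{x(t_l+\tau)-e^{a\tau}x(t_l)}{\tau}\Big]_{l=0}^M.$$

At the end of the round, set $\hat w$ to a point of $\mathcal W$ nearest to $G^{-1}(YZ^+)$. Hold this value until the next round ends.

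**Lemma 2.** A round lasts at most $Ch$, and its net change in $z$ is at most $C\theta\rho$. There is $c_0>0$ with the following property. If $\gamma\in(0,1]$ satisfies

$$\sigma_n\big([z(t_0)/\rho,\ K_k(w(t_0))]\big)\ge\gamma,\qquad \varepsilon_k(h)+h/\theta\le c_0\gamma,$$

then the new estimate satisfies $\|\hat w-w(t)\|\le CLh/(\theta\gamma)$ for all $t$ in the round.

*Proof.* Lemma 1 and induction on $l$ give $\|z(t_l)\|\le C\rho$ and

$$\frac{z(t_l)-z(t_{l-1})}{\theta\rho}=K_k(w(t_0))e_l+O\big(\varepsilon_k(h)+h/\theta\big).$$

This proves the first claim.

Let $X$ have as columns $z(t_0)/\rho$ and these $M$ quotients. For small $c_0$ we have $\sigma_n(X)\ge\gamma/2$. Also $X=Z\Theta$ for a bidiagonal $\Theta$ with $\|\Theta\|\le2/(\theta\rho)$. Hence $\sigma_n(Z)\ge\gamma\theta\rho/4$.

Integrating (2) over the pauses gives $Y=G(w(t_0))Z+O(Lh\rho)$, since $\tau\le Lh$. Thus $YZ^+=G(w(t_0))+O(Lh/(\theta\gamma))$. Projection onto $\mathcal W$ at most doubles the error, and $w$ moves by $O(Lh)$ during the round. ∎

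**Remark 2.** The estimator must use $x$, and not only relative states. Replacing $w_{ij}$ by $w_{ij}+\kappa_j$, with $\sum_j\kappa_j=0$, adds the same term to every $\dot x_i$ and leaves $A(w)$ unchanged.

A *full cycle* is a round $(D,h,1,\rho)$ followed by a pulse of order $D$, width $h$ and coefficient $K_D(\hat w)^+(y-z)$. Here $z$ is the current state, and the target $y$, which may depend on $\hat w$, satisfies $\|y\|\le\rho$. By compactness, $\sigma_n(K_D)$ is bounded away from zero on $\mathcal W$. Hence, if $\varepsilon_D(h)$ is below a fixed constant, Lemmas 1 and 2 show that the cycle ends with

$$\|z-y\|\le C\varepsilon_D(h)\rho,\qquad\|\hat w-w\|\le CLh.\tag{5}$$

Pulses of order $d$ may miss one direction, but the state itself can supply it. For $y\ne0$, define

$$\chi(y,w):=\sigma_n\big([\,y/\|y\|,\ K_d(w)\,]\big).$$

This quantity is invariant under nonzero scaling of $y$, and

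$$|\chi(y,w)-\chi(y',w')|\le2\|y-y'\|/\|y\|+C\|w-w'\|.\tag{6}$$

The next lemma is proved in the Appendix.

**Lemma 3.** There are $\chi_0\in(0,1]$ and $\Lambda\ge1$ such that, for every $w\in\mathcal W$:

(a) There are a unit vector $g=g(w)$, a number $\lambda\in[1,\Lambda]$ and a vector $\bar b$ with $\|\bar b\|\le\Lambda$ such that $A(w)g+B\bar b=-\lambda g$ and $\chi(g,w)\ge4\chi_0$.

(b) If $\chi(y,w)\ge\chi_0$ and $\mu\in(0,1]$, there are a scalar $\alpha$ and a vector $b$ such that

$$\frac{\chi_0\|y\|}{2}\le|\alpha|\le\frac{\|y\|}{\mu},\qquad\|b\|\le\frac{|\alpha|}{\chi_0},\qquad\|y+K_d(w)b-\alpha g\|=\mu|\alpha|.$$

When $\chi(z,\hat w)\ge\chi_0$, a *steering pulse* is a pulse of order $d$ whose coefficient is given by (b) at $(y,w)=(z,\hat w)$. By Lemma 1, it ends with

$$\|z/\alpha-g(\hat w)\|\le\mu+C\big(\varepsilon_d(h)+\|\hat w-w\|\big).\tag{7}$$

Finally, *initialization* is one full cycle with $\rho=1+\|z(0)\|$ and target $\rho g(\hat w)$. Take its width to be a small constant. For all small $L$, (5) and (6) show that it ends with

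$$\chi(z,w)\ge2\chi_0,\qquad\|\hat w-w\|\le L.\tag{8}$$

### B. Optimal time-varying topology estimation

For the lower bounds, let $\mathcal W$ contain the ball of radius $2r_0$ about $w^\circ$. Call $w(\cdot)$ *slack* if it is $(L/2)$-Lipschitz and stays within $r_0$ of $w^\circ$. For an $n\times n$ matrix function $\Delta$, define $w_\Delta$ by $G(w_\Delta)=G(w^\circ)+U\Delta$. Then $A(w_\Delta)=A(w^\circ)+\Delta$.

**Lemma 4.** Let $L,\ell\in(0,1]$ and $\kappa\ge1$. Consider the trajectory of a strategy under a slack $w$. Suppose that on each of infinitely many non-overlapping intervals of length $\ell$ there is a $(\kappa/\ell)$-Lipschitz unit row vector $\psi(t)$ with $\psi(t)z(t)=0$. Then the error of the strategy is at least $cL\ell/\kappa$.

*Proof.* On each such interval $I$, set

$$G(w^\pm(t)):=G(w(t))\pm c_1(L/\kappa)\operatorname{dist}(t,\partial I)\,e_1\psi(t),$$

and let $w^\pm=w$ elsewhere. The added term has norm at most $c_1$ and Lipschitz constant at most $2c_1L$. Hence $w^\pm$ are admissible for a small constant $c_1$.

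The added term annihilates $z(t)$. By (C), $w^+$ and $w^-$ produce the same estimate for all time. They differ by at least $cL\ell/\kappa$ at the midpoint of every interval, so the estimate misses one of them by half this amount infinitely often. ∎

**Proposition 1.** Let Assumptions 1–4 hold and $d\ge3$. For all small $L$,

$$E_{\rm free}(L)\asymp L^{(d-1)/(d-2)}.$$

*Proof. Upper bound.* Fix $\mu=\chi_0/4$ and small constants $\theta,\eta$. Put $h:=(L/\eta)^{1/(d-2)}$, so that $\varepsilon_d(h)\le2\eta$ for small $L$. After initialization, alternate a round $(d,h,\theta,\|z\|)$ with a steering pulse of width $h$.

Suppose that $\chi(z,w)\ge2\chi_0$ at the start of a round. For small $\eta$ and $L$, Lemma 2 gives $\|\hat w-w\|\le CLh/\theta$. By (6), the round ends with

$$\chi(z,\hat w)\ge2\chi_0-C\theta-CLh/\theta\ge\chi_0.$$

The steering pulse is therefore defined, and (7) gives $\|z/\alpha-g(\hat w)\|\le\chi_0/2$. By (6) again, $\chi(z,w)\ge3\chi_0-CLh/\theta\ge2\chi_0$. This closes the induction. Estimates are renewed at intervals of at most $Ch$, so the error is $O(Lh)$, as required.

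*Lower bound.* Write $A=A(w^\circ)$. Since $\operatorname{rank}K_{d-1}(w^\circ)\le n-2$, there is $Q\in\mathbb R^{2\times n}$ with orthonormal rows such that $QA^jB=0$ for $j<d$. Let $\Pi$ be the orthogonal projector onto the range of $B$, and set

$$S(t):=Qe^{-At}\Pi,\qquad P(t):=Qe^{-At}-S(t),\qquad\Delta_0:=P^+(\dot S+SA).$$

The analytic function $S$ vanishes to order at least $d$ at zero, and $P(0)=Q$. Near zero, $P$ therefore has full row rank, $\Delta_0=O(|t|^{d-1})$ and $\dot\Delta_0=O(|t|^{d-2})$. Also,

$$PB=0,\qquad\dot P+P(A+\Delta_0)=0.\tag{9}$$

Multiply $\Delta_0$ by a $(1/h)$-Lipschitz cutoff that equals one on $[-h,h]$ and zero outside $[-2h,2h]$. Extend the product with period $4h$ and call it $\Delta$. It has size $O(h^{d-1})$ and Lipschitz constant $O(h^{d-2})$. Thus $w_\Delta$ is slack for $h=cL^{1/(d-2)}$ with small $c$.

By (9), the vector $P(t-4jh)z(t)\in\mathbb R^2$ is constant on $|t-4jh|\le h$, whatever the input. Choose a unit row $\nu_j$ orthogonal to it. Then $\nu_jP(t-4jh)$ annihilates $z(t)$, has norm at least $1/2$, and is $C$-Lipschitz. After normalization, Lemma 4 gives an error of at least $cLh$. ∎

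## IV. Simultaneous topology estimation and synchronization under partial actuation

The strategy of Proposition 1 controls the direction of $z$ but not its size. We now design synchronizing strategies and show that their accuracy is optimal.

### A. Design of the synchronizing laws

**Proposition 2.** Under Assumptions 1–3, there is a synchronizing strategy whose error is

1. zero, if $D\le1$, for every $L$;
2. zero, if $d\le2$ and $L$ is small;
3. at most $CL^{(D-1)/(D-2)}$, if $D\ge3$ and $L$ is small.

*Proof.* Run full cycles $j=0,1,\dots$ with target zero, widths $h_j$ and $\rho_j=2^{-j}(1+\|z(0)\|)$. Suppose that $\varepsilon_D(h_j)\le\eta$ for a small constant $\eta$. By (5) and induction, $\|z\|\le\rho_j$ at the start of cycle $j$, and the cycle yields an estimate with error at most $CLh_j$. During the cycle, $\|z\|+\|u\|\le Ch_j^{-D-1}\rho_j$.

For $D\ge3$ and small $L$, take $h_j=(2L/\eta)^{1/(D-2)}$. For $D\le2$, take $h_j=h_0/\sqrt{j+1}$ with $h_0$ small. The bound on $\varepsilon_D(h_j)$ can then be met for every $L$ if $D\le1$, and for small $L$ if $D=2$. In each case the cycles have bounded lengths and cover $[0,\infty)$, so $z$ and $u$ decay exponentially. The drift between updates is $O(Lh_j)$. This proves all claims except the second when $(d,D)=(2,3)$.

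In that case, we let the state decay along a ray from Lemma 3 and insert small rounds along the way. After initialization, run episodes indexed by $J=J_0,J_0+1,\dots$, with $h=J^{-3}$ and $\theta=J^{-2}$. We first choose constants $\mu$ and $T$, and then take $L$ small and $J_0$ large.

Assume that (8) holds at the start of an episode. Denote the state and estimate at that time by $z_*$ and $\bar w$, and let $g,\lambda,\bar b$ belong to $\bar w$. By (6), $\chi(z_*,\bar w)\ge\chi_0$. The episode has three steps.

*Step 1.* Apply a steering pulse. By (7), the resulting state $z_+$ satisfies $\|z_+-\alpha g\|\le2\mu|\alpha|$.

*Step 2.* Let $u_0$ be the minimum-energy input that takes $z_+-\alpha g$ to zero in unit time for the pair $(A(\bar w),B)$, extended by zero. Plan the input

$$\bar u(s):=\alpha e^{-\lambda s}\bar b+u_0(s),\qquad 0\le s\le T.$$

The controllability Gramians are uniformly positive definite on $\mathcal W$, and $\lambda\le\Lambda$. Hence the response $\bar z$ of this model from $z_+$ obeys

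$$\|\bar z(s)-\alpha e^{-\lambda s}g\|\le C\mu|\alpha|e^{-\lambda s}.$$

Fix $\mu$ with $C\mu\le\chi_0/4$, and then $T\ge1$ with $e^{-T}\le\mu/4$.

*Step 3.* Apply $\bar u$ in $J$ pieces of length $T/J$. After each piece, insert a round $(2,h,\theta,\|z\|)$.

Index the true state by the plan time $s$, so that each round appears as a jump. Between jumps, $\tilde z:=z-\bar z$ satisfies

$$\frac{d\tilde z}{ds}=A(w)\tilde z+\big(A(w)-A(\bar w)\big)\bar z,\qquad\|w-\bar w\|\le C(T+1)L.$$

By Lemma 2, each of the $J$ jumps is at most $CJ^{-2}(\|\tilde z\|+\|\bar z\|)$. Since $\|\bar z\|\le2|\alpha|$, Gronwall's inequality gives $\|\tilde z\|\le C_T(L+1/J)|\alpha|$, where $C_T$ also depends on $T$. For small $L$ and large $J_0$ it follows, piece by piece, that

$$\|e^{\lambda s}z/\alpha-g\|\le\chi_0/2\tag{10}$$

before and after every round. By (6), $\chi(z,w)\ge2\chi_0$ at these times.

Since $\varepsilon_2(h)+h/\theta\le L+3/J$, Lemma 2 applies to every round and gives an error $O(L/J)$. The drift between updates has the same order. In particular, (8) holds at the end of the episode, and $\hat w-w\to0$.

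By (10), the episode ends with $\|z\|\le2|\alpha|e^{-T}\le\|z_*\|/2$. Within it, $\|z\|+\|u\|\le CJ^9\|z_*\|$. Episodes have lengths between $T$ and $T+C$, so the strategy is synchronizing. ∎

### B. An auxiliary system generating the worst-case topology

We construct the weights along the closed-loop trajectory, in the spirit of the impossibility proofs of Xie and Guo [14]. The construction rests on a dichotomy. If a certain planar projection of $z$ turns slowly, some weights are hidden. If it turns quickly, the topology can use this motion to increase the disagreement.

Let $D\ge4$ and $A=A(w^\circ)$. Choose a unit row $q$ with $qA^jB=0$ for $j<D$, and put $q_j:=qA^j$. Then $q_DB\ne0$, because $K_D(w^\circ)$ has rank $n$.

The rows $q_0,\dots,q_D$ are independent. Indeed, multiplying a linear relation with largest index $j$ by $A^{D-j}B$ would give $q_DB=0$. We can thus choose a vector $g^\circ$ with $q_0g^\circ=1$ and $q_jg^\circ=0$ for $1\le j\le D$.

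Use the time $s=t/h$, and denote $d/ds$ by a prime. The auxiliary system has state $p\in\mathbb R^{D-1}$, with $p(0)=0$, and a measurable input $v$ with $|v|\le1$:

$$\begin{aligned}p_1'&=Fp,& p_2'&=-p_1+v,\\ p_3'&=-p_2-\delta v,\qquad& p_j'&=-p_{j-1}\quad(4\le j\le D-1).\end{aligned}\tag{11}$$

This is a chain of integrators, so we can fix a row $F$ that makes it exponentially stable. Then $p$ and $p'$ are bounded uniformly in $v$ and $\delta\in(0,1]$. Fix $\Gamma\ge16$ such that $\beta:=1+Fp$ always satisfies $|\beta|\le\Gamma/16$. Then set

$$\delta:=2/\Gamma,\qquad H:=1/(6\Gamma).$$

The auxiliary system drives the topology through

$$\Delta(t):=-h^{D-1}p_{D-1}(t/h)\,g^\circ q_D,\qquad h:=cL^{1/(D-2)}.\tag{12}$$

This function has size $O(h^{D-1})$ and Lipschitz constant $O(h^{D-2})$. For small $c$ and $L$, the weights $w_\Delta$ are therefore slack for every $v$.

Put $\zeta_j(s):=h^jq_jz(hs)$. Whatever the control input,

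$$\zeta_0'=\zeta_1-p_{D-1}\zeta_D,\qquad\zeta_j'=\zeta_{j+1}\quad(1\le j<D).$$

Define the row $\pi:=q_0+\sum_{j=1}^{D-1}h^jp_jq_j$ and the scalar

$$\xi:=\pi z=\zeta_0+\sum_{j=1}^{D-1}p_j\zeta_j.$$

On differentiating, the terms in $\zeta_D$ cancel, and (11) gives

$$\xi'=\beta\zeta_1+v\zeta_2-\delta v\zeta_2',\qquad\zeta_1'=\zeta_2.\tag{13}$$

Call an $s$-interval of length $H$ *blind* if it carries a $C_1$-Lipschitz unit row annihilating $z$. The constant $C_1$ is fixed in the next proof and does not depend on $L$ or on the strategy.

**Lemma 5.** Let Assumptions 1–4 hold, $D\ge4$ and $L$ be small. For every strategy that keeps $z$ bounded and every $x(0)$, some $v$ produces infinitely many non-overlapping blind intervals.

*Proof.* We show that any $v$ given on $[0,s_e]$ can be continued so that a blind interval occurs after $s_e$. By (C), later changes to $v$ preserve that interval, so repetition proves the lemma.

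Each phase below is defined by extending $v$ as a constant for all future time, computing the resulting trajectory, and cutting at the stated time. By (C), this is consistent.

First take $v=0$ after $s_e$. Note that $\pi=q_0+O(h)$ and $\pi'=O(h)$. If $\xi\equiv0$ on $[s_e,s_e+H]$, the row $\pi/\|\pi\|$ makes this interval blind.

Otherwise, choose $s_0$ in this interval with $\xi_0:=\xi(s_0)\ne0$. Equation (13) is invariant under $z\mapsto-z$, so we may assume that $\xi_0>0$. Put

$$R(s):=|\zeta_1(s)|+h\xi_0.$$

Starting at $s_a=s_0$, repeat the following two phases. We will show that $\xi(s_a)\ge\xi_0$ at the start of every repetition.

- *Wait.* Keep $v=0$ until the first $s_1\in[s_a,s_a+H]$ with $|\zeta_2|\ge\Gamma R$. If there is no such time, stop at $s_a+H$.
- *Push.* Keep $v=\operatorname{sign}\zeta_2(s_1)$ until the first $s_2>s_1$ with $|\zeta_2|=\Gamma R/8$. Then restart with $s_a=s_2$.

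*Every push ends.* Otherwise $\zeta_1'=\zeta_2$ would keep one sign and have modulus at least $\Gamma h\xi_0/8$ forever. Then $z$ would be unbounded under admissible weights.

*Every repetition increases $\xi$.* During the wait, $|R'|\le\Gamma R$ almost everywhere. Hence $R\le e^{1/6}R(s_1)\le2R(s_1)$ there, and (13) gives

$$\xi(s_1)-\xi(s_a)\ge-\frac{\Gamma}{16}\cdot2R(s_1)H=-\frac{R(s_1)}{48}.$$

During the push, $v\zeta_2=|\zeta_2|$ and $|\beta\zeta_1|\le\Gamma R/16\le|\zeta_2|/2$. Let $V:=\int_{s_1}^{s_2}|\zeta_2|\,ds$, so that $R(s_2)\le R(s_1)+V$. Integrating (13) gives

$$\begin{aligned}\xi(s_2)-\xi(s_1)&\ge\tfrac12V+\delta\big(|\zeta_2(s_1)|-|\zeta_2(s_2)|\big)\\&\ge\tfrac12V+2R(s_1)-\tfrac14\big(R(s_1)+V\big)\ \ge\ \tfrac74R(s_1).\end{aligned}$$

Consequently,

$$\xi(s_2)\ge\xi(s_a)+h\xi_0.\tag{14}$$

*The procedure stops.* Suppose that there are infinitely many repetitions. If their times accumulate at a finite point, extend $v$ by zero beyond it. In either case the resulting weights are admissible, and (14) makes $\xi=\pi z$ unbounded. Since $\pi$ is bounded, this contradicts the boundedness of $z$.

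*The last wait is blind.* On $[s_a,s_a+H]$ we have $v=0$ and $|\zeta_2|<\Gamma R$. Consider the planar vector

$$\omega:=(\xi,\ \zeta_1/h)=(\pi z,\ q_1z).$$

By (13) and $h\le1$,

$$\|\omega'\|\le2\Gamma\|\omega\|+\Gamma\xi_0,\qquad\|\omega(s_a)\|\ge\xi_0.$$

Whenever $\|\omega\|\le\xi_0$, its speed is at most $3\Gamma\xi_0$. Since $H=1/(6\Gamma)$, we get $\|\omega\|\ge\xi_0/2$ throughout the interval. Hence $\|\omega'\|\le4\Gamma\|\omega\|$, and $\omega/\|\omega\|$ is $4\Gamma$-Lipschitz.

The row $(\omega_1q_1-\omega_2\pi)/\|\omega\|$ therefore annihilates $z$ and is $C$-Lipschitz. Its norm is bounded below for small $h$, since $q_0,q_1$ are independent and $\pi=q_0+O(h)$. Normalizing it completes the proof. ∎

### C. The price of synchronization

**Theorem 1.** Let Assumptions 1–4 hold. There is $L_0>0$ such that, for $0<L\le L_0$:

1. If $d\le2$, then $E_{\rm free}=E_{\rm bdd}=E_{\rm syn}=0$, and a synchronizing strategy attains this value. If $D\le1$, this holds for every $L>0$.
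2. If $d\ge3$, then

$$E_{\rm free}(L)\asymp L^{\frac{d-1}{d-2}},\qquad E_{\rm bdd}(L)\asymp E_{\rm syn}(L)\asymp L^{\frac{D-1}{D-2}}.$$

In the second case, $E_{\rm syn}/E_{\rm free}$ stays bounded as $L\to0$ if $D=d$. It diverges like $L^{-1/((d-1)(d-2))}$ if $D=d+1$.

*Proof.* Proposition 2 gives the first part and the upper bound on $E_{\rm syn}$. Proposition 1 gives the order of $E_{\rm free}$. It remains to bound $E_{\rm bdd}$ from below.

If $D=d$, use $E_{\rm bdd}\ge E_{\rm free}$. If $D=d+1$, then $D\ge4$ and Lemma 5 applies. In the original time, its blind intervals have length $Hh$ and their rows are $(C_1/h)$-Lipschitz. Lemma 4 and (12) give an error of at least $cLh\asymp L^{(D-1)/(D-2)}$. ∎

**Remark 3.** The model of [11] has $D=0$. With known bounds on the weights and their derivatives, Theorem 1 therefore improves both ultimate bounds there to convergence to zero. The lower bounds also hold for estimators that see the entire future trajectory, because the two topologies in Lemma 4 generate identical data for all time.

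**Corollary 1.** Let Assumptions 1 and 2 hold.

1. If $m<(N-2)/3$ and $\mathcal W$ has nonempty interior, then $E_{\rm free}(L)>0$ for every $L>0$.
2. If $m\ge(N-2)/3$, there is a proper algebraic subset of $\mathbb R^{\bar M}$ such that, whenever $\mathcal W$ avoids it, $E_{\rm syn}(L)=0$ for all small $L$.

*Proof.* In the first case, $\operatorname{rank}K_2\le3m\le n-2$ at any interior point. This is all that the lower bound in Proposition 1 requires, with $3$ in place of $d$. Thus $E_{\rm free}\ge cL^2$ for small $L$, and monotonicity covers all $L$.

In the second case, $B$ has rank $\min\{m,n\}$ and $A(w)$ ranges over all $n\times n$ matrices. Extend a basis of the range of $B$ to a basis of $\mathbb R^n$, and let $A$ shift it by $m$ places. This choice gives $\operatorname{rank}K_k=\min\{n,m(k+1)\}$ for all $k$. These ranks are maximal, so they hold outside a proper algebraic set. There the pair is controllable and $\operatorname{rank}K_2\ge n-1$, so Proposition 2 applies. ∎

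## V. Example

Let $w^*$ be the undirected path with unit weights, actuated at one end, and let $a=0$. Take $\mathcal W=w^*+[0,r]^{\bar M}$ with $r$ small, so that weak directed edges may appear and disappear anywhere.

The Laplacian of the path is tridiagonal with nonzero off-diagonal entries. Hence $\operatorname{rank}K_k(w^*)=\min\{k+1,n\}$, and these maximal ranks persist on $\mathcal W$. Thus $d=N-3$ and $D=N-2$, and Assumption 4 holds by Remark 1. For small $L$, Theorem 1 gives the following orders of the optimal error.

| Agents | Estimation alone | With synchronization |
|---|---|---|
| $3\le N\le5$ | $0$ | $0$ |
| $N=6$ | $L^{2}$ | $L^{3/2}$ |
| $N=7$ | $L^{3/2}$ | $L^{4/3}$ |
| any $N\ge6$ | $L^{(N-4)/(N-5)}$ | $L^{(N-3)/(N-4)}$ |

For small $r$, the matrix $A(w)+A(w)^\top$ is negative definite on $\mathcal W$. Without input, this network therefore synchronizes under every admissible topology. With six agents, its weights can also be tracked with error $O(L^2)$. Yet, for small $L$, every strategy that guarantees this accuracy makes the disagreement unbounded for some admissible topology.

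## VI. Conclusions

Under Assumptions 1–4, we found the optimal order of the error in tracking a slowly drifting topology, with and without synchronization. When $d\le2$, both goals can be met exactly. When $d\ge3$, some error is unavoidable, and synchronization changes its exponent precisely when $D=d+1$. Exponential synchronization costs no more, in order, than bounded disagreement.

The proposed strategies use exact measurements and may require large transient inputs. The optimal errors under measurement noise, input bounds, smoother weights or nonlinear unactuated agents are left for future work.

## Appendix: On decaying rays and steering

*Proof of Lemma 3.* (a) Fix $w\in\mathcal W$. If $K_d(w)$ has rank $n-1$, let $\psi$ be a unit row annihilating it. Otherwise let $\psi$ be any unit row.

By controllability, the rational function $\lambda\mapsto\psi(A(w)+\lambda I)^{-1}B$ is not identically zero. We can therefore choose $\lambda\ge1$ and $\bar b$ such that $A(w)+\lambda I$ is invertible and

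$$g:=-(A(w)+\lambda I)^{-1}B\bar b$$

satisfies $\psi g\ne0$. Then $A(w)g+B\bar b=-\lambda g$, and $[g,K_d(w)]$ has rank $n$.

With $\lambda$ and $\bar b$ fixed, both $\|g\|$ and $\chi(g,w)$ are continuous and positive near the chosen $w$. Divide $g$ and $\bar b$ by $\|g\|$, and cover $\mathcal W$ by finitely many neighbourhoods on which these two quantities were bounded away from zero. This gives $\chi_0$ and $\Lambda$.

(b) Since $\chi(y,w)\ge\chi_0$, we can write

$$g=\kappa\,\frac{y}{\|y\|}+K_d(w)b',\qquad\|(\kappa,b')\|\le\frac1{\chi_0}.$$

Choose $\kappa'=\kappa\pm\mu$ with $|\kappa'|=|\kappa|+\mu$, so that $\mu\le|\kappa'|\le2/\chi_0$. Put $\alpha:=\|y\|/\kappa'$ and $b:=\alpha b'$. Then

$$y+K_d(w)b=\alpha g\pm\alpha\mu\,\frac{y}{\|y\|},$$

and all the stated bounds follow. ∎
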